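\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BF}{{\mathbb F}}
\newcommand{\BH}{{\mathbb H}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\BT}{{\mathbb T}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\imag}{\textup{i}}
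\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ov}[1]{{\overline{#1}}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The Lyapunov order and Nevanlinna-Pick interpolation]{The Lyapunov order and Nevanlinna-Pick interpolation:\\ The case of arbitrary real matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
If a positive real odd function maps a real matrix $A$ to $B$, then $B$ dominates $A$ in the Lyapunov order. A converse, and a Pick matrix test for this order, are known when $A$ is Lyapunov regular and $B$ lies in the bicommutant of $A$. In this paper we describe the Lyapunov order for all pairs of real $n\times n$ matrices. We show that $B$ dominates $A$ if and only if $B$ lies in an explicit linear space and one explicit matrix, of size at most $n$, is positive semidefinite. Equivalently, on each separate vector $B$ acts as a limit of positive real odd functions of $A$. For Lyapunov regular $A$, domination always has a completely positive certificate on the symmetric matrices. For every $A$, the dominating matrices that commute with $A$ are exactly the limits of positive real odd functions of $A$. We determine for which $A$ the commutation is automatic and for which $A$ the limits are superfluous.
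\end{abstract}

\maketitle

\section{Introduction}

Positive real odd functions entered interpolation theory through circuit synthesis. By Foster's theorem \cite{F24} they are the impedances of networks of inductors and capacitors, and Youla and Saito \cite{YS67} studied the Nevanlinna-Pick problem that arises when some values of such an impedance are prescribed. Cohen and Lewkowicz \cite{CL07,CL09} wrote the interpolation conditions as one equation $f(A)=B$ between real matrices. They observed that solvability forces every solution of the Lyapunov inequality of $A$ to solve that of $B$, a relation they called the Lyapunov order, and they conjectured a converse.

Ter Horst and van der Merwe \cite{HM22} proved this converse under three hypotheses: $A$ is Lyapunov regular, $B$ is in the bicommutant of $A$, and the Hill-Pick matrix of the pair is invertible. Recent work of ter Horst, van der Merwe, Vinnikov and Woerdeman \cite{HMVW26} dispenses with the third hypothesis.

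\medskip
\noindent{\em Arbitrary matrix points.}
Here all three hypotheses are dropped. The first two cannot simply be deleted from the theorem of \cite{HM22}. Over the real numbers a matrix that dominates $A$ need not commute with $A$, and if $A$ has eigenvalues on the imaginary axis, then the set of values $f(A)$ need not be closed. We determine the exact extent of both phenomena. The outcome is an interpolation theorem and a single matrix test for the Lyapunov order, both valid for every pair of real matrices. The test may be unexpected. In \cite[Section 1]{HM21} it is anticipated that, without further constraints, the Lyapunov order may present difficulties similar to those of the common Lyapunov solution problem.

\medskip
\noindent{\em Summary of the paper.}
Section \ref{S:CL} fixes notation and reviews earlier work. The results are stated in Section \ref{S:Main}. In Section \ref{S:Mom} we relate our Pick matrix to the cone of values $f(A)$, and in Section \ref{S:Struc} we find the form of the matrices that dominate $A$. The proofs are completed in Section \ref{S:Proof}.

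\section{The Cohen-Lewkowicz conjecture and earlier work}\label{S:CL}

Throughout, $A,B\in\BR^{n\times n}$. We write $\sigma(A)$ for the spectrum of $A$ and $\{A\}''$ for its real bicommutant, which is the algebra of real polynomials in $A$. For a complex matrix $X$, the symbol $\re X$ denotes the entrywise real part. The unit circle is denoted by $\BT$.

\medskip
\noindent{\em Positive real odd functions.}
Let $\PRO$ be the class of odd real rational functions that are analytic and have nonnegative real part in the open right half-plane. The zero function is included. Foster's theorem \cite{F24} says that these are precisely the finite sums
\[
f(z)=az+\sum_j \frac{a_jz}{z^2+s_j},\qquad a,\,a_j,\,s_j\ge0 .
\]
Let $\PRO(A)$ be the set of all $f(A)$ with $f\in\PRO$ having no pole in $\sigma(A)$, and let $\cK(A)$ be its closure. Put
\[
\Omega=-A^2,\qquad \cZ=\sigma(\Omega)\cap[0,\infty),\qquad \Gamma=[0,\infty)\setminus\cZ .
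\]
Thus $\cZ$ is empty exactly when $A$ has no eigenvalue on $\imag\BR$. By Foster's theorem, $\PRO(A)$ is the convex cone generated by $A$ and the matrices
\[
G(s)=A(sI-\Omega)^{-1},\qquad s\in\Gamma .
\]
When $\cZ$ is empty, it is also the convex invertible cone generated by $A$; see \cite{CL07}.

\medskip
\noindent{\em The Lyapunov order.}
Set $\cL_A(X)=XA+A^TX$ for $X\in\BR^{n\times n}$. A {\em Lyapunov solution} of $A$ is a real symmetric $H$ for which $\cL_A(H)$ is positive semidefinite, and $\ov{\cH}(A)$ is the set of these. One says that $B$ {\em dominates} $A$, written $A\le_\cL B$, if $\ov{\cH}(A)\subset\ov{\cH}(B)$. The matrices that dominate $A$ form a closed convex cone $\cC_\cL(A)$.

The matrix $A$ is {\em Lyapunov regular} if $\sigma(A)\cap\sigma(-A)=\emptyset$. Then $\cL_A$ is invertible, and $A\le_\cL B$ says that $\cL_{A,B}=\cL_B\circ\cL_A^{-1}$ is a positive map. By a {\em completely positive} map we mean a map $\Phi(X)=\sum_{k=1}^N C_k^TXC_k$ with all $C_k\in\BR^{n\times n}$.

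For $s\in\Gamma$ and $R=(sI+A^2)^{-1}$, multiplying out gives
\begin{equation}\label{LG}
\cL_{G(s)}(X)=G(s)^T\cL_A(X)G(s)+sR^T\cL_A(X)R,\qquad X\in\BR^{n\times n}.
\end{equation}
So for $B\in\PRO(A)$ we have $\cL_B=\Phi\circ\cL_A$ with $\Phi$ completely positive. In particular,
\begin{equation}\label{easy}
\PRO(A)\subset\cK(A)\subset\cC_\cL(A)\cap\{A\}''.
\end{equation}
Cohen and Lewkowicz \cite{CL09} conjectured that, at least for Lyapunov regular $A$,
\begin{equation}\label{conj}
\PRO(A)=\cC_\cL(A)\cap\{A\}''.
\end{equation}

\medskip
\noindent{\em Earlier results.}
Suppose that $A$ is Lyapunov regular and $B\in\{A\}''$. It was shown in \cite{HM21} that positivity of $\cL_{A,B}$, complete positivity of $\cL_{A,B}$ and positive semidefiniteness of the Hill-Pick matrix $\BH_{A,B}$ are equivalent. The main theorem of \cite{HM22} adds the equivalent statement $B\in\PRO(A)$, provided that $\BH_{A,B}$ is invertible. That paper also reports a result from van der Merwe's thesis, in which the proviso is instead that $1$ and $-1$ are not both eigenvalues of $B$.

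The paper \cite{HMVW26} treats the interpolation problem without a rank condition, also for matrix valued functions, and contains extensions to several noncommuting variables. Its one variable criterion \cite[Theorem 2.8]{HMVW26} concerns data in the bicommutant with positive definite real parts, a situation to which the Lyapunov regular case is reduced. We therefore regard \eqref{conj} for Lyapunov regular $A$ as known, although our proofs do not use it.

For $B\notin\{A\}''$, the criterion available for Lyapunov regular $A$ is the weak Pick test of \cite{CL09}, in which every extreme ray of $\ov{\cH}(A)$ has to be checked. The related question of when two real matrices determine the same Lyapunov cone was studied by Loewy \cite{L76}. For complex matrices, interpolation criteria in terms of domination between direct sums of copies of the data appear in \cite{BMV16}. We know of no earlier description of $\cC_\cL(A)$ for general real $A$.

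\section{Main results}\label{S:Main}

Three objects are needed to state the results: a space of polynomials in $A$, a finite set of exceptional points, and a Pick matrix.

\medskip
\noindent{\em Odd polynomials in $A$.}
Let $\Delta$ be the monic real polynomial of least degree with $A\Delta(\Omega)=0$, and put $d=\deg\Delta$. A real or complex polynomial $h$ satisfies $Ah(\Omega)=0$ exactly when $\Delta$ divides $h$. Hence
\[
\cO(A)=\{Ah(\Omega)\colon h\in\BR[s]\}
\]
is a subspace of $\{A\}''$ of dimension $d\le n$. Let $\delta$ be the product of the factors $s-s_0$, where $s_0$ runs over the distinct zeros of $\Delta$ in $(0,\infty)$ that have odd multiplicity. Write
\[
\Delta=\delta\Delta_0,\qquad d_0=\deg\Delta_0 .
\]
The zeros of $\Delta$ lie in $\sigma(\Omega)$, so $\Delta_0>0$ on $\Gamma$. If $A$ is Lyapunov regular with minimal polynomial $m$, then $m(z)$ and $m(-z)$ are coprime, and consequently
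\begin{equation}\label{regular}
\Delta(-z^2)=m(z)m(-z),\qquad \delta=1,\qquad \cO(A)=\{A\}''.
\end{equation}

\medskip
\noindent{\em Exceptional points.}
For a zero $\tau$ of $\Delta$ put $\Delta_\tau(s)=\Delta(s)/(s-\tau)$. We call $\tau$ {\em exceptional} if $\im\tau>0$ and $A\Delta_\tau(\Omega)$ has rank one. The set of exceptional points is denoted by $\cE=\cE(A)$.

This set can be read off from the complex Jordan form of $A$. If $\tau=-\la^2$ is not real, then the rank of $A\Delta_\tau(\Omega)$ is the number of blocks of largest size among all Jordan blocks of $A$ at $\la$ and $-\la$ taken together. For instance, a Lyapunov regular matrix with simple eigenvalues has one exceptional point for each pair of nonreal conjugate eigenvalues.

For $\tau\in\cE$ fix a factorization
\[
A\Delta_\tau(\Omega)=u_\tau v_\tau^T,\qquad u_\tau,v_\tau\in\BC^n .
\]
Let $\cS(A)$ be the real linear space of all matrices
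\begin{equation}\label{Bform}
B=B_0+\sum_{\tau\in\cE}2\re(\beta_\tau u_\tau v_\tau^*),\qquad B_0\in\cO(A),\quad \beta_\tau\in\BC .
\end{equation}
Note that \eqref{Bform} contains $v_\tau^*$ rather than $v_\tau^T$. We have $\Omega u_\tau=\tau u_\tau$ and $v_\tau^*\Omega=\ov{\tau}v_\tau^*$. So if $\Pi_\tau$ denotes the spectral projection of $\Omega$ at $\tau$, then
\begin{equation}\label{beta}
\Pi_\tau B\,\Pi_{\ov\tau}=\beta_\tau u_\tau v_\tau^* .
\end{equation}
It follows that $B$ determines $B_0$ and the $\beta_\tau$, and that $\dim\cS(A)=d+2|\cE|$. It also follows that $B$ in \eqref{Bform} commutes with $A$ if and only if all $\beta_\tau$ vanish. Another choice of $u_\tau,v_\tau$ changes only the argument of $\beta_\tau$.

\medskip
\noindent{\em The Pick matrix.}
Let $B$ be as in \eqref{Bform}, with $B_0=Ah(\Omega)$. Expand at infinity:
\[
\frac{h(s)}{\Delta_0(s)}=\text{polynomial}+\frac{\mu_0}{s}+\frac{\mu_1}{s^2}+\cdots .
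\]
The numbers $\mu_j$ do not depend on the choice of $h$. Define $\BP_{A,B}=\BP^{(0)}\oplus\BP^{(1)}$, where
\begin{equation}\label{Pick}
\BP^{(\ep)}=\Big[\mu_{j+k+\ep}-2\sum_{\tau\in\cE}|\beta_\tau\delta(\tau)|\,|\tau|^{\ep}\re(\tau^j\ov{\tau}^k)\Big]_{0\le j,k<(d_0-\ep)/2},\qquad \ep=0,1.
\end{equation}
This is a real symmetric matrix of size $d_0\le\dim\{A\}''$. An empty matrix counts as positive definite.

\begin{theorem}\label{T:Main}
For arbitrary $A,B\in\BR^{n\times n}$ the following are equivalent.
\begin{itemize}
\item[(i)] For each $x\in\BR^n$ there is an $F_x\in\cK(A)$ with $F_xx=Bx$.
\item[(ii)] $A\le_\cL B$.
\item[(iii)] $B\in\cS(A)$ and $\BP_{A,B}$ is positive semidefinite.
\end{itemize}
If $A$ has no eigenvalue on $\imag\BR$, then $F_x=f_x(A)$ for some $f_x\in\PRO$. If $A$ is Lyapunov regular, then \textup{(i)--(iii)} are also equivalent to:
\begin{itemize}
\item[(iv)] On the symmetric matrices, $\cL_{A,B}$ agrees with a completely positive map.
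\end{itemize}
\end{theorem}

The second theorem says when one function serves for all vectors.

\begin{theorem}\label{T:Int}
For arbitrary $A,B\in\BR^{n\times n}$ the following are equivalent.
\begin{itemize}
\item[(i)] $B\in\cK(A)$.
\item[(ii)] $A\le_\cL B$ and $AB=BA$.
\item[(iii)] $A\oplus A\le_\cL B\oplus B$.
\item[(iv)] $B\in\cO(A)$ and $\BP_{A,B}$ is positive semidefinite.
\end{itemize}
Furthermore, $B\in\PRO(A)$ if and only if $\cL_B=\Phi\circ\cL_A$ on all of $\BR^{n\times n}$ for a completely positive map $\Phi$. This holds in particular when $B\in\cO(A)$ and $\BP_{A,B}$ is positive definite.
\end{theorem}

The third theorem shows exactly how far each of the two hypotheses in the conjecture of Cohen and Lewkowicz can be relaxed.

\begin{theorem}\label{T:Sharp}
Let $A\in\BR^{n\times n}$.
\begin{itemize}
\item[(a)] The linear span of $\cC_\cL(A)$ is $\cS(A)$. In particular, $\cC_\cL(A)\subset\{A\}''$ if and only if $\cE(A)=\emptyset$.
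\item[(b)] The identity \eqref{conj} holds if and only if at least one of the following is true:
\begin{itemize}
\item[(1)] $A$ has no eigenvalue on $\imag\BR$;
\item[(2)] $A$ is similar to a real skew-symmetric matrix;
\item[(3)] $A^3=aA$ for some $a\ge0$;
\item[(4)] $(A^2+aI)^2=0$ for some $a>0$.
\end{itemize}
\end{itemize}
\end{theorem}

For Lyapunov regular $A$ and $B\in\{A\}''$, these theorems show that $B\in\PRO(A)$, positivity of $\cL_{A,B}$ and complete positivity of $\cL_{A,B}$ are equivalent. Together with the Hill-Pick criterion of \cite{HM21}, this special case contains the main theorem of \cite{HM22}.

\begin{remark}
Two elementary examples illustrate the statements. First let
\[
A=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}1+\rho&0\\0&1-\rho\end{bmatrix}.
\]
Here $\Delta(s)=s^2+4$, $\cE=\{2\imag\}$, $B_0=I$, $h(s)=(s+2)/4$ and $|\beta_{2\imag}|=|\rho|/(4\sqrt2)$. Hence
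\[
\BP_{A,B}=(1-\sqrt2\,|\rho|)\diag(\tfrac14,\tfrac12).
\]
For $0<|\rho|\le1/\sqrt2$ the map $\cL_{A,B}$ is thus positive, while by Theorem \ref{T:Int} it is not completely positive. So the restriction to symmetric matrices in Theorem \ref{T:Main}(iv) is needed.

Next let $A=\diag(0,1,2)$. The matrix $\diag(0,1,\frac12)=\lim_{s\downarrow0}G(s)$ lies in $\cK(A)$. It does not lie in $\PRO(A)$, because Foster's formula shows that $f(1)=1$ and $f(2)=\frac12$ force $f(z)=1/z$.
\end{remark}

\section{Moments and the Pick matrix}\label{S:Mom}

We use the classical duality between moment cones and nonnegative polynomials; cf.\ \cite{KN77}. Write $\BR[s]_{<k}$ for the real polynomials of degree less than $k$, and let
\[
\cN=\{\pi\in\BR[s]_{<d_0}\colon \pi\ge0\text{ on }[0,\infty)\}.
\]
Recall that an even real polynomial that is nonnegative on $\imag\BR$ has a spectral factorization $r(z)r(-z)$ with $r$ a real polynomial. Apply this to $\pi(-z^2)$ and write $r(z)=p_0(-z^2)+zp_1(-z^2)$. One finds that $\cN$ consists of the polynomials
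\begin{equation}\label{ML}
\pi=p_0^2+sp_1^2,\qquad p_\ep\in\BR[s],\quad 2\deg p_\ep+\ep<d_0 .
\end{equation}
For $F=Ah(\Omega)\in\cO(A)$ and $\pi\in\BR[s]_{<d_0}$, let $\inn{F}{\pi}$ be the coefficient of $s^{-1}$ in the expansion of $h\pi/\Delta_0$ at infinity. In this notation $\mu_j=\inn{B_0}{s^j}$ for $j<d_0$, and $\inn{A}{\pi}$ is the coefficient of $s^{d_0-1}$ in $\pi$.

\begin{lemma}\label{L:Dual}
Let $A\in\BR^{n\times n}$.
\begin{itemize}
\item[(a)] The matrices $G(s)$, $s\in\Gamma$, span $\cO(A)$, and $\inn{G(s)}{\pi}=\pi(s)/\Delta_0(s)$.
\item[(b)] Every linear functional on $\BR[s]_{<d_0}$ equals $\inn{F}{\cdot\,}$ for some $F\in\cO(A)$. If $\delta=1$, then $F$ is unique.
\item[(c)] The linear functionals on $\cO(A)$ that are nonnegative on $\PRO(A)$ are those of the form $\inn{\,\cdot}{\pi}$ with $\pi\in\cN$. Consequently
\[
\cK(A)=\{F\in\cO(A)\colon\inn{F}{\pi}\ge0\text{ for all }\pi\in\cN\}.
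\]
\item[(d)] If $\delta=1$, then $\cK(A)$ contains no affine line. If $\cZ=\emptyset$, then $\cK(A)=\PRO(A)$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
For $F=Ah(\Omega)$ and $g\in\BR[s]_{<d}$, let $[F,g]$ be the coefficient of $s^{-1}$ in $hg/\Delta$. Then $\inn{F}{\pi}=[F,\delta\pi]$. For $s_0\in\Gamma$ we have $G(s_0)=Ah(\Omega)$ with the polynomial
\[
h(s)=\frac{1-\Delta(s)/\Delta(s_0)}{s_0-s},
\]
and
\[
\frac{h(s)g(s)}{\Delta(s)}=\frac{g(s)}{(s_0-s)\Delta(s)}+\frac{g(s)}{(s-s_0)\Delta(s_0)} .
\]
The first term on the right is $O(s^{-2})$, so $[G(s_0),g]=g(s_0)/\Delta(s_0)$. Hence only $g=0$ annihilates all $G(s_0)$. Since $\cO(A)$ and $\BR[s]_{<d}$ both have dimension $d$, the pairing $[\,\cdot,\cdot\,]$ is nondegenerate, and (a) and (b) follow.

A functional $[\,\cdot,g]$ is nonnegative at all $G(s_0)$ exactly when $g/\delta\ge0$ on $\Gamma$. The zeros of $\delta$ are simple and lie in $(0,\infty)$, so this happens exactly when $g=\delta\pi$ with $\pi\in\cN$. In that case also $\inn{A}{\pi}\ge0$. This proves the first part of (c), and the second follows by separation.

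Let $\delta=1$, and suppose that $F+\theta F'\in\cK(A)$ for all $\theta\in\BR$. Since $s^j\in\cN$ for $j<d$, we get $\inn{F'}{s^j}=0$ for these $j$. So $F'=0$ by (b).

Finally let $\cZ=\emptyset$. Since $(1+s)G(s)\to A$ as $s\to\infty$, the cone $\PRO(A)$ is generated by the compact set $\{A\}\cup\{(1+s)G(s)\colon s\ge0\}$. The functional $\inn{\,\cdot}{(1+s)^{d-1}}$ is strictly positive on this set. Hence the cone is closed.
\end{proof}

With $B\in\cS(A)$ as in \eqref{Bform} we associate the family of odd polynomials in $A$ given by
\begin{equation}\label{Bzeta}
B_\zeta=B_0+\sum_{\tau\in\cE}2\re(\beta_\tau\zeta_\tau u_\tau v_\tau^T),\qquad\zeta\in\BT^{\cE}.
\end{equation}
If $B\in\cO(A)$, the family consists of $B$ alone. Since $u_\tau v_\tau^T=A\Delta_\tau(\Omega)$ and $\Delta_\tau\pi/\Delta_0=\delta\pi/(s-\tau)$, we have
\begin{equation}\label{pairzeta}
\inn{B_\zeta}{\pi}=\inn{B_0}{\pi}+\sum_{\tau\in\cE}2\re\big(\beta_\tau\zeta_\tau\delta(\tau)\pi(\tau)\big).
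\end{equation}

The next lemma replaces a torus of interpolation problems by one matrix inequality. This is possible because $|\pi(\tau)|$ is a quadratic form in $p$ when $\pi=p^2$. A similar passage to squares, from $H^1$ to $H^2$, is used by Shapiro and Shields \cite{SS61} in their treatment of interpolating sequences.

\begin{lemma}\label{L:Torus}
Let $B\in\cS(A)$.
\begin{itemize}
\item[(a)] For each $x\in\BR^n$ there is a $\zeta\in\BT^\cE$ with $v_\tau^*x=\zeta_\tau v_\tau^Tx$ for all $\tau\in\cE$, and then $Bx=B_\zeta x$.
\item[(b)] We have $B_\zeta\in\cK(A)$ for all $\zeta\in\BT^\cE$ if and only if $\BP_{A,B}$ is positive semidefinite.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
For real $x$ the numbers $v_\tau^*x$ and $v_\tau^Tx$ are conjugate, so they have the same modulus. This gives (a).

By Lemma \ref{L:Dual}(c) and \eqref{ML}, all $B_\zeta$ lie in $\cK(A)$ if and only if $\min_\zeta\inn{B_\zeta}{s^\ep p^2}\ge0$ for $\ep=0,1$ and all real $p$ with $2\deg p+\ep<d_0$. Let $\mathbf p$ be the coefficient vector of $p$. By \eqref{pairzeta} and \eqref{Pick},
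\begin{equation}\label{quad}
\min_{\zeta}\inn{B_\zeta}{s^\ep p^2}
=\inn{B_0}{s^\ep p^2}-2\sum_{\tau\in\cE}|\beta_\tau\delta(\tau)|\,|\tau|^\ep|p(\tau)|^2
=\mathbf p^T\BP^{(\ep)}\mathbf p ,
\end{equation}
which proves (b).
\end{proof}

\section{Which matrices can dominate a given matrix}\label{S:Struc}

In this section we prove that $A\le_\cL B$ forces $B$ to have the form \eqref{Bform}, with all $B_\zeta$ in $\cK(A)$. It is convenient to view $A$ and $B$ as operators on a real vector space. A Lyapunov solution of $A$ is then a symmetric bilinear form $H$ with $H(Ax,x)\ge0$ for all $x$.

\medskip
\noindent{\em Real Jordan blocks.}
Given $\la\in\BC$, let $\BF=\BR$ if $\la$ is real and $\BF=\BC$ otherwise. We model the real Jordan block of order $k$ at $\la$ as multiplication by $\la+t$ on
\[
\cR_k=\BF[t]/(t^k)=\{\xi=\xi_0+\xi_1t+\cdots+\xi_{k-1}t^{k-1}\},
\]
regarded as a real vector space. By a dimension count, $p\mapsto p(\la+t)$ maps $\BR[z]$ onto $\cR_k$. So the real polynomials in this block are exactly the multiplications by elements of $\cR_k$.

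The first lemma rests on the existence of nonsingular Lyapunov solutions, a topic that goes back to Carlson and Schneider \cite{CS63}.

\begin{lemma}\label{L:Lat}
Let $A\le_\cL B$ and let $\cW\subset\BR^n$ be invariant under $A$. Then $\cW$ is invariant under $B$, and the operators induced on $\BR^n/\cW$ satisfy $\widetilde A\le_\cL\widetilde B$.
\end{lemma}

\begin{proof}[\bf Proof]
We first show that every real operator has a nondegenerate Lyapunov solution. It suffices to consider one block. If $\re\la\ne0$, Lyapunov's theorem provides a definite solution. If $\re\la=0$, choose signs $e_0,\ldots,e_{k-1}$ that equal $1$ at the middle index, or at both middle indices, and alternate from there outwards. Then $e_j=e_{k-1-j}$, and
\[
H(\xi,\eta)=\re\sum_{j=0}^{k-1}e_j\xi_j\ov{\eta}_{k-1-j}
\]
is symmetric and nondegenerate. Moreover
\[
H((\la+t)\xi,\xi)=\frac12\sum_{j=0}^{k-2}(e_j+e_{j+1})\re(\xi_j\ov{\xi}_{k-2-j}),
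\]
which is $0$ for odd $k$ and $|\xi_{k/2-1}|^2$ for even $k$.

Pull a nondegenerate Lyapunov solution of $\widetilde A$ back to $\BR^n$. This gives $H\in\ov{\cH}(A)\subset\ov{\cH}(B)$ with kernel $\cW$. For $x\in\cW$ we have $x^T\cL_B(H)x=0$. As $\cL_B(H)$ is positive semidefinite, $0=\cL_B(H)x=HBx$. Thus $Bx\in\cW$. The last claim follows by pulling back an arbitrary Lyapunov solution of $\widetilde A$.
\end{proof}

The next lemma is a form of the Kalman-Yakubovich-Popov lemma; cf.\ \cite{R96}. We include a proof because no restriction on the spectrum can be allowed here.

\begin{lemma}\label{L:KYP}
Let $x\in\BR^n$ be a cyclic vector for $A$, and let $c\in\BR^n$ satisfy $c^TG(s)x\ge0$ for all $s\in\Gamma$. Then $Hx=c$ for some $H\in\ov{\cH}(A)$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $m$ be the minimal polynomial of $A$, which has degree $n$. Put
\[
\psi(z)=m(z)(zI-A)^{-1}x,\qquad q(z)=c^T\psi(z).
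\]
Then $\psi$ is a vector polynomial of degree $n-1$ with leading coefficient $x$, and $A\psi(z)=z\psi(z)-m(z)x$. The coefficient of $z^{n-1-j}$ in $\psi$ is $A^jx$ plus a combination of $x,\ldots,A^{j-1}x$. So the coefficients of $\psi$ form a basis of $\BR^n$.

For real $\omega$ with $\omega^2\in\Gamma$ we have $G(\omega^2)=\re(A-\imag\omega I)^{-1}$, and hence
\[
0\le c^TG(\omega^2)x=-\re\frac{q(\imag\omega)}{m(\imag\omega)} .
\]
Thus the even polynomial $-q(z)m(-z)-m(z)q(-z)$ is nonnegative on $\imag\BR$. It has degree less than $2n$, so it equals $r(z)r(-z)$ with $r$ real and $\deg r<n$. Therefore
\[
\kappa(z,w)=\frac{q(z)m(w)+m(z)q(w)+r(z)r(w)}{z+w}
\]
is a symmetric real polynomial of degree less than $n$ in each variable. The coefficient of $w^{n-1}$ in $\kappa$ is $q(z)$.

By the basis property there are a real symmetric $H$ and a $y\in\BR^n$ with $\kappa(z,w)=\psi(z)^TH\psi(w)$ and $r(z)=y^T\psi(z)$. Comparing coefficients of $w^{n-1}$ gives $\psi(z)^THx=q(z)$, that is, $Hx=c$. Finally,
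\[
\psi(z)^T\cL_A(H)\psi(w)=(z+w)\kappa(z,w)-q(z)m(w)-m(z)q(w)=r(z)r(w),
\]
so $\cL_A(H)=yy^T$.
\end{proof}

Call $x\in\BR^n$ {\em maximal} if $p(A)x=0$ implies $p(A)=0$ for $p\in\BR[z]$. By the cyclic decomposition theorem \cite[Section 7.2]{HK71}, the cyclic subspace generated by a maximal vector has an $A$-invariant complement.

\begin{lemma}\label{L:Local}
If $A\le_\cL B$ and $x$ is maximal, then $Bx=Fx$ for exactly one $F\in\{A\}''$, and this $F$ lies in $\cK(A)$.
\end{lemma}

\begin{proof}[\bf Proof]
The map $F\mapsto Fx$ is an isomorphism of $\{A\}''$ onto the cyclic subspace $\cW$ generated by $x$. So $\cK(A)x$ is a closed convex cone in $\cW$, and $Bx\in\cW$ by Lemma \ref{L:Lat}.

Suppose that $Bx\notin\cK(A)x$. Then some linear functional $c$ on $\cW$ is nonnegative on $\cK(A)x$ and negative at $Bx$. The operator $A|_\cW$ has the same spectrum as $A$. By Lemma \ref{L:KYP} it has a Lyapunov solution $H$ with $H(\,\cdot,x)=c$. Extend $H$ by zero on an invariant complement of $\cW$. The extension is a Lyapunov solution of $A$ with $H(Bx,x)<0$, contrary to $A\le_\cL B$.
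\end{proof}

We now treat a single block.

\begin{lemma}\label{L:Block}
Let $A$ be multiplication by $\la+t$ on $\cR_k$, and let $A\le_\cL B$. Then there are $b\in\cR_k$ and $\gamma\in\BF$, with $\gamma=0$ if $\la\in\BR\cup\imag\BR$, such that
\begin{equation}\label{block}
B\xi=b\xi+\gamma\,\ov{\xi}_0\,t^{k-1},\qquad\xi\in\cR_k .
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof]
Identify $\{A\}''$ with $\cR_k$. Invertible elements of $\cR_k$ are maximal vectors, so Lemma \ref{L:Local} gives
\begin{equation}\label{quot}
\xi^{-1}(B\xi)\in\cK(A)\qquad\text{whenever }\xi_0\ne0 .
\end{equation}

\noindent{\bf Case 1.} Let $\la=\imag\omega$ with $\omega$ real and nonzero. Then $\cR_k\cong\BR[z]/((z^2+\omega^2)^k)$, and $z\mapsto-z$ induces an automorphism $\xi\mapsto\xi^\#$ of this real algebra. Each $F\in\cO(A)$ satisfies $F^\#=-F$.

Put $b=B1$ and $D\xi=B\xi-b\xi$. By \eqref{quot}, $\xi^{-1}(D\xi)\in\cO(A)$ for invertible $\xi$. Hence
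\[
(D\xi)\xi^\#+(D\xi)^\#\xi=0
\]
for invertible $\xi$, and by continuity for all $\xi$. Replace $\xi$ by $\xi+1$ and subtract. Since $D1=0$, this yields $(D\xi)^\#=-D\xi$, and so $(D\xi)(\xi^\#-\xi)=0$. The element $\xi^\#-\xi$ is invertible for $\xi=z$, hence for all $\xi$ outside a proper real subspace. Thus $D=0$.

\smallskip
\noindent{\bf Case 2.} For all other $\la$ we have $\delta=1$, so $\cK(A)$ contains no affine line by Lemma \ref{L:Dual}(d). We use induction on $k$. For $k=1$, every real linear map on $\BF$ has the form \eqref{block}, with $\gamma=0$ if $\BF=\BR$.

Let $k\ge2$. Apply Lemma \ref{L:Lat} to $\cW=t^{k-1}\cR_k$ and use the induction hypothesis on the quotient $\cR_{k-1}$. We obtain
\[
B\xi=b\xi+\gamma'\,\ov{\xi}_0\,t^{k-2}+\phi(\xi)t^{k-1},
\]
where $\phi\colon\cR_k\to\BF$ is real linear and $\gamma'=0$ if $\BF=\BR$. Write $\xi=\xi_0+\eta$ with $\xi_0\ne0$ and $\eta=\eta_1t+\cdots\in t\cR_k$. Since $\xi^{-1}=\xi_0^{-1}-\eta_1\xi_0^{-2}t+\cdots$, we get
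\[
\xi^{-1}(B\xi)=\xi_0^{-1}(B\xi_0)+\xi_0^{-1}\big(\phi(\eta)-\gamma'\eta_1\ov{\xi}_0/\xi_0\big)t^{k-1}.
\]
For fixed $\xi_0$ this is an affine function of $\eta$ with values in $\cK(A)$, so it is constant. Thus $\phi(\eta)=\gamma'\eta_1\ov{\xi}_0/\xi_0$ for all $\xi_0\ne0$ and $\eta\in t\cR_k$.

If $\BF=\BC$, comparing $\xi_0=1$ with $\xi_0=\imag$ gives $\gamma'=0$. So for either field $\gamma'=0$ and $\phi$ vanishes on $t\cR_k$. Therefore $\phi(\xi)=\alpha\xi_0+\gamma\ov{\xi}_0$ with $\alpha,\gamma\in\BF$, where we may take $\gamma=0$ if $\BF=\BR$. Replacing $b$ by $b+\alpha t^{k-1}$ gives \eqref{block}.
\end{proof}

To join the blocks we use invariant graph subspaces, a standard device in the study of invariant subspace lattices; cf.\ \cite{BF67}.

\begin{proposition}\label{P:Struc}
If $A\le_\cL B$, then $B\in\cS(A)$ and $B_\zeta\in\cK(A)$ for all $\zeta\in\BT^\cE$.
\end{proposition}

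\begin{proof}[\bf Proof]
From each pair of nonreal conjugate eigenvalues of $A$ select one member $\la$, in such a way that $\im(-\la^2)>0$ if $\la\notin\imag\BR$. Decompose $\BR^n$ into real Jordan blocks at the real and the selected eigenvalues. By Lemma \ref{L:Lat}, each block is invariant under $B$. Each block is also a quotient of $\BR^n$, so Lemma \ref{L:Block} applies to it.

\smallskip
\noindent{\bf Step 1.} We compare the blocks at one eigenvalue $\la$. Fix a largest block $\cR_k$ at $\la$. The restriction $B_1$ of $B$ to it is given by \eqref{block}, say with $b=b_\la$ and $\gamma=\gamma_\la$. Let $\cR_l$ be another block at $\la$, let $B_2$ be the restriction of $B$ to it, and let $Q\colon\cR_k\to\cR_l$ be reduction modulo $t^l$. For $c\in\BF$ the graph of $cQ$ is invariant under $A$, hence under $B$. This means that
\[
B_2(cQ\xi)=cQ(B_1\xi),\qquad \xi\in\cR_k .
\]
If $l<k$, then $c=1$ shows that $B_2$ is multiplication by $b_\la$. If $l=k$, then $c=1$ gives $B_2=B_1$. When $\BF=\BC$, the choice $c=\imag$ then shows that $B_1$ is complex linear, so $\gamma_\la=0$.

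Let $\Lambda$ be the set of $\la$ with $\gamma_\la\ne0$. Each $\la\in\Lambda$ lies outside $\BR\cup\imag\BR$ and has a unique largest block $\cR_k$. Define nonzero vectors $\widehat u_\la,\widehat v_\la\in\BC^n$ as follows. For $x\in\BR^n$, the number $\widehat v_\la^{\,T}x$ is the constant coefficient of the component of $x$ in this block. For $c\in\BC$, the vector $2\re(c\widehat u_\la)$ is the element $ct^{k-1}$ of this block. Then $A\widehat u_\la=\la\widehat u_\la$.

By the Chinese remainder theorem there is a real polynomial $p$ such that, for every $\la$, the matrix $p(A)$ acts as $b_\la$ on all blocks at $\la$. We have shown that
\begin{equation}\label{prelim}
B=p(A)+\sum_{\la\in\Lambda}2\re(\gamma_\la\widehat u_\la\widehat v_\la^{\,*}).
\end{equation}

\smallskip
\noindent{\bf Step 2.} For $\la\in\Lambda$ and $c\in\BC$, the matrix $2\re(c\widehat u_\la\widehat v_\la^{\,T})$ acts as $ct^{k-1}$ on every block at $\la$ and as zero on all other blocks. So it is a real polynomial in $A$. Hence
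\[
F_\zeta=p(A)+\sum_{\la\in\Lambda}2\re(\gamma_\la\zeta_\la\widehat u_\la\widehat v_\la^{\,T})\in\{A\}'',\qquad\zeta\in\BT^\Lambda .
\]
Given $\zeta$, choose $x$ whose component in each block is a nonzero constant $\xi_0$, with $\ov{\xi}_0/\xi_0=\zeta_\la$ in the largest block at each $\la\in\Lambda$. Then $x$ is maximal and $Bx=F_\zeta x$. Lemma \ref{L:Local} gives $F_\zeta\in\cK(A)$.

\smallskip
\noindent{\bf Step 3.} In particular, all $F_\zeta$ lie in $\cO(A)$. Averaging $F_\zeta$ and $F_{-\zeta}$ shows that $p(A)\in\cO(A)$. Changing the sign of a single $\zeta_\la$ shows that $\re(c\widehat u_\la\widehat v_\la^{\,T})\in\cO(A)$ for all $c\in\BC$. Hence $\widehat u_\la\widehat v_\la^{\,T}=Ag(\Omega)$ for a nonzero complex polynomial $g$ of degree less than $d$.

Put $\tau=-\la^2$. Since $(\Omega-\tau I)\widehat u_\la=0$, the polynomial $\Delta$ divides $(s-\tau)g$. Comparing degrees, we see that $\Delta(\tau)=0$ and that $g$ is a constant multiple of $\Delta_\tau$. So $A\Delta_\tau(\Omega)$ has rank one and $\tau\in\cE$. Moreover $\widehat u_\la=c_1u_\tau$ and $\widehat v_\la=c_2v_\tau$ with $c_1,c_2\ne0$. As $Au_\tau=\la u_\tau$, different $\la\in\Lambda$ give different $\tau$.

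Thus \eqref{prelim} has the form \eqref{Bform}, with $B_0=p(A)$, with $\beta_\tau=\gamma_\la c_1\ov{c}_2$ for these $\tau$, and with $\beta_\tau=0$ for the remaining ones. Finally,
\[
\gamma_\la\zeta_\la\widehat u_\la\widehat v_\la^{\,T}=\beta_\tau\,(\zeta_\la c_2/\ov{c}_2)\,u_\tau v_\tau^T ,
\]
so the family \eqref{Bzeta} coincides with the family of the $F_\zeta$.
\end{proof}

\section{The proofs of the main theorems}\label{S:Proof}

Two lemmas on completely positive maps are still needed. The first gives statement (iv) of Theorem \ref{T:Main}. In general, a completely positive certificate is only a sufficient condition for inclusion between the solution sets of two linear matrix inequalities; see \cite{HKM13}. In the present situation it turns out to be necessary as well.

\begin{lemma}\label{L:SOS}
Let $A$ be Lyapunov regular, let $B\in\cS(A)$, and let $\BP_{A,B}$ be positive semidefinite. Then there are $C_1,\ldots,C_N\in\BR^{n\times n}$, with $N\le d+2|\cE|$, such that $\cL_{A,B}(X)=\sum_kC_k^TXC_k$ for all symmetric $X$.
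\end{lemma}

\begin{proof}[\bf Proof]
We use \eqref{regular} throughout. For $x,y\in\BR^n$ put $H=\cL_A^{-1}(yy^T)$ and
\[
r(z)=m(z)\,y^T(zI-A)^{-1}x=p_0(-z^2)+zp_1(-z^2),\qquad\pi=p_0^2+sp_1^2 .
\]
Then $H$ is symmetric, $r$ is a polynomial of degree less than $d$, and $\pi(-z^2)=r(z)r(-z)$. The vector $\mathbf p\in\BR^d$ that lists the coefficients of $p_0$ and then those of $p_1$ is bilinear in $(x,y)$.

By \eqref{LG}, for $s=\omega^2\ge0$ we have
\[
2x^THG(s)x=(y^TARx)^2+\omega^2(y^TRx)^2=|y^T(A-\imag\omega I)^{-1}x|^2=\frac{\pi(s)}{\Delta(s)} .
\]
Lemma \ref{L:Dual}(a) now gives $2x^THFx=\inn{F}{\pi}$ for all $F\in\cO(A)$.

For $\tau\in\cE$ let $\la_\tau$ be the eigenvalue of $A$ with $-\la_\tau^2=\tau$. Choose $\zeta$ for $x$ as in Lemma \ref{L:Torus}(a). By \eqref{pairzeta},
\[
x^T\cL_{A,B}(yy^T)x=2x^THB_\zeta x=\inn{B_0}{\pi}+\sum_{\tau\in\cE}2\re\big(\beta_\tau\zeta_\tau r(\la_\tau)r(-\la_\tau)\big).
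\]
Since $r(\pm\la_\tau)=p_0(\tau)\pm\la_\tau p_1(\tau)$, formula \eqref{quad} and the parallelogram law give
\[
\mathbf p^T\BP_{A,B}\,\mathbf p=\inn{B_0}{\pi}-\sum_{\tau\in\cE}|\beta_\tau|\big(|r(\la_\tau)|^2+|r(-\la_\tau)|^2\big).
\]
Write $\beta_\tau=|\beta_\tau|\theta_\tau$ with $\theta_\tau\in\BT$. The last two identities combine to
\begin{equation}\label{sos}
x^T\cL_{A,B}(yy^T)x=\mathbf p^T\BP_{A,B}\,\mathbf p+\sum_{\tau\in\cE}|\beta_\tau|\,\big|\theta_\tau\zeta_\tau r(\la_\tau)+\ov{r(-\la_\tau)}\big|^2 .
\end{equation}

Although $\zeta_\tau$ depends on $x$, the product $\zeta_\tau r(\la_\tau)$ is bilinear in $(x,y)$. To see this, put $m_\tau(z)=m(z)/(z-\la_\tau)$. Then $r(\la_\tau)=y^Tm_\tau(A)x$ and $\Delta_\tau(-z^2)=m_\tau(z)m_\tau(-z)$. As $Am_\tau(A)=\la_\tau m_\tau(A)$, it follows that
\[
u_\tau v_\tau^T=\la_\tau m_\tau(-\la_\tau)\,m_\tau(A).
\]
So $m_\tau(A)=c_\tau u_\tau v_\tau^T$ for a constant $c_\tau$, and $\zeta_\tau r(\la_\tau)=c_\tau(y^Tu_\tau)(v_\tau^*x)$.

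Hence \eqref{sos} is a sum of at most $d+2|\cE|$ squares of real bilinear forms $y^TC_kx$. This says that $\cL_{A,B}(yy^T)=\sum_kC_k^Tyy^TC_k$ for all $y$, and the matrices $yy^T$ span the symmetric matrices.
\end{proof}

The second lemma builds an interpolant from a skew-symmetric matrix. This construction is taken from \cite[Section 6]{HM22}, and the role of a pole at infinity is analysed in \cite{HMVW26}. The minimality argument below makes the construction work whatever the spectrum of $A$ is.

\begin{lemma}\label{L:Real}
Let $A,B\in\BR^{n\times n}$, and suppose that $\cL_B=\Phi\circ\cL_A$ on $\BR^{n\times n}$ with $\Phi$ completely positive. Then $B\in\PRO(A)$.
\end{lemma}

\begin{proof}[\bf Proof]
Write $\Phi(X)=\sum_{k=1}^NC_k^TXC_k$. Evaluating the hypothesis at the matrix units and comparing entries gives, with $a=0$,
\begin{equation}\label{tensor}
I\otimes(B-aA)+(B-aA)\otimes I=\sum_{k=1}^N(C_k\otimes AC_k+AC_k\otimes C_k).
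\end{equation}
Among all identities of this form with $a\ge0$ and real $C_k$, take one with $N\ge0$ minimal. The right-hand side is unchanged when the $C_k$ are replaced by $\sum_lO_{kl}C_l$ with $O$ a real orthogonal matrix.

The matrices $I,C_1,\ldots,C_N$ are linearly independent. Otherwise an orthogonal change would give $C_N=cI$ with $c\in\BR$, and we could delete the last term and replace $a$ by $a+c^2$.

Put $X_0=I$, $Y_0=B-aA$, and $X_k=C_k$, $Y_k=-AC_k$ for $k\ge1$. Then \eqref{tensor} reads $\sum_{k=0}^N(X_k\otimes Y_k+Y_k\otimes X_k)=0$. Let $\varphi_0,\ldots,\varphi_N$ be linear functionals on $\BR^{n\times n}$ dual to $X_0,\ldots,X_N$. Applying $\varphi_j$ to the first factor gives $Y_j=-\sum_k\varphi_j(Y_k)X_k$. Applying $\varphi_k$ to this gives $\varphi_k(Y_j)=-\varphi_j(Y_k)$. So the $Y_j$ arise from the $X_k$ through a skew-symmetric matrix. In other words, there are $\ell\in\BR^N$ and $M=-M^T\in\BR^{N\times N}$ with
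\begin{equation}\label{state}
B-aA=\sum_{k=1}^N\ell_kC_k,\qquad AC_j=\ell_jI+\sum_{k=1}^NM_{jk}C_k\quad(1\le j\le N).
\end{equation}
If $N=0$, then $B=aA$ and we are done. Let $N\ge1$.

We claim that $\sigma(A)\cap\sigma(M)=\emptyset$. Suppose that $y^TA=\la y^T$ and $w^TM=\la w^T$ for nonzero complex vectors $y$ and $w$. Multiply the $j$-th equation on the right in \eqref{state} from the left by $w_jy^T$ and sum over $j$. This gives $w^T\ell=0$. The span of $\re w$ and $\im w$ is therefore orthogonal to $\ell$. It is invariant under $M$, and so it reduces $M$.

After an orthogonal change we thus have $M=M'\oplus M''$, where $M''$ is nonempty and $\ell_j=0$ for the indices $j$ of $M''$. By \eqref{state}, these indices contribute
\[
\sum_{j,k}M''_{jk}(C_j\otimes C_k+C_k\otimes C_j)=0
\]
to \eqref{tensor}. They can be deleted, contrary to the minimality of $N$. This proves the claim.

Now $f(z)=az+\ell^T(zI_N-M)^{-1}\ell$ belongs to $\PRO$, since $M$ is skew-symmetric, and it has no pole in $\sigma(A)$. Let $\mathbf C$ be the block column with entries $C_k$. By \eqref{state}, $(I_N\otimes A-M\otimes I)\mathbf C=\ell\otimes I$. Hence
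\[
f(A)=aA+(\ell^T\otimes I)(I_N\otimes A-M\otimes I)^{-1}(\ell\otimes I)=aA+(\ell^T\otimes I)\mathbf C=B.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Main}]
Assume (i), and let $H\in\ov{\cH}(A)$. By \eqref{easy}, $x^THBx=x^THF_xx\ge0$ for every $x$, so (ii) holds. Proposition \ref{P:Struc} and Lemma \ref{L:Torus}(b) show that (ii) implies (iii). The two parts of Lemma \ref{L:Torus} show that (iii) implies (i). If $A$ has no eigenvalue on $\imag\BR$, then $F_x\in\PRO(A)$ by Lemma \ref{L:Dual}(d).

For Lyapunov regular $A$, Lemma \ref{L:SOS} shows that (iii) implies (iv). Statement (iv) makes $\cL_{A,B}$ positive, which is (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Int}]
By \eqref{easy}, (i) implies (ii). Theorem \ref{T:Main} and \eqref{beta} show that (ii) implies (iv), and Lemma \ref{L:Torus}(b) shows that (iv) implies (i).

Next, $\cK(A\oplus A)=\{F\oplus F\colon F\in\cK(A)\}$, so (i) implies (iii) by \eqref{easy}. The matrix $A\oplus A$ has no exceptional points, because every polynomial in it has even rank. So if (iii) holds, Proposition \ref{P:Struc} gives $B\oplus B\in\cK(A\oplus A)$, which is (i).

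The criterion for $B\in\PRO(A)$ follows from \eqref{LG} and Lemma \ref{L:Real}. Finally, let $B\in\cO(A)\setminus\PRO(A)$. Since $\PRO(A)$ is a convex cone in a finite dimensional space, some nonzero functional on $\cO(A)$ is nonnegative on $\PRO(A)$ and nonpositive at $B$. By Lemma \ref{L:Dual}(c), $\inn{B}{\pi}\le0$ for some nonzero $\pi\in\cN$. By \eqref{ML} and \eqref{quad}, $\BP_{A,B}$ is then not positive definite.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Sharp}]
(a) By Lemma \ref{L:Dual}(b) there is an $F\in\cO(A)$ with
\[
\inn{F}{\pi}=\int_0^\infty\pi(s)e^{-s}\,ds,\qquad\pi\in\BR[s]_{<d_0}.
\]
Then $\BP_{A,F}$ is positive definite by \eqref{quad}. As $\BP_{A,B}$ depends continuously on $B\in\cS(A)$, Theorem \ref{T:Main} shows that $\cC_\cL(A)$ is a subset of $\cS(A)$ with nonempty interior. So it spans $\cS(A)$. The second claim follows from \eqref{beta}.

(b) By \eqref{easy} and Theorem \ref{T:Int}, the right-hand side of \eqref{conj} equals $\cK(A)$. So we must decide when $\PRO(A)$ is closed.

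In case (1) it is closed by Lemma \ref{L:Dual}(d). Case (2) says that all zeros of $\Delta$ are simple and positive, that is, $d_0=0$. Then $\PRO(A)=\cO(A)$ by the last claim of Theorem \ref{T:Int}. If $d\le1$, then $\PRO(A)$ is a convex cone containing $0$ in a space of dimension at most one, so it is closed. This covers case (3), and also case (4) unless $\Delta=(s-a)^2$. In that remaining situation $0\in\Gamma$, and in the coordinates $(\inn{F}{1},\inn{F}{s})$ the cone $\cK(A)$ is the closed positive quadrant. The generators $G(0)$ and $A$ have coordinates $(a^{-2},0)$ and $(0,1)$, so again $\PRO(A)=\cK(A)$.

Now suppose that none of (1)--(4) holds. Then $\cZ\ne\emptyset$ and $d_0\ge1$. It suffices to find a nonzero $F\in\cK(A)$ and a monic polynomial $\pi$ of degree $d_0-1$ such that
\[
\pi>0\ \text{ on }\Gamma\qquad\text{and}\qquad\inn{F}{\pi}=0 .
\]
Indeed, $\inn{\,\cdot}{\pi}$ is then strictly positive at $A$ and at every $G(s)$, so $F\notin\PRO(A)$.

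If $\delta\ne1$, take $F=A\Delta_0(\Omega)$ and $\pi=(1+s)^{d_0-1}$. Here $F\ne0$ because $d_0<d$. The functional $\inn{F}{\cdot\,}$ vanishes identically, so $F\in\cK(A)$.

If $\delta=1$, then $d=d_0$. We cannot have $d=1$, for then $\Delta=s+a$ with $a\ge0$, which is case (3). If $d=2$, then $0\in\cZ$. Otherwise $A$ is invertible and $\Delta$ is the minimal polynomial of $\Omega$. It then has a positive zero, necessarily double, which is case (4). So we may choose $s_0\in\cZ$ and $\pi$ as follows:
\[
s_0=0,\ \ \pi=s\quad\text{if }d=2;\qquad s_0\text{ arbitrary},\ \ \pi=(s-s_0)^2(1+s)^{d-3}\quad\text{if }d\ge3 .
\]
By Lemma \ref{L:Dual}(b) there is an $F\in\cO(A)$ for which $\inn{F}{\cdot\,}$ is evaluation at $s_0$. Then $F\ne0$ and $\inn{F}{\pi}=0$, and $F\in\cK(A)$ by Lemma \ref{L:Dual}(c).
\end{proof}

\section{Conclusion}

For arbitrary real matrices, the Lyapunov order amounts to interpolation by limits of positive real odd functions, one vector at a time. It is decided by a linear condition and one Pick matrix of size at most $n$. It differs from solvability of $f(A)=B$ in only two respects. Each exceptional point contributes two real dimensions of matrices that do not commute with $A$, and eigenvalues on the imaginary axis make limits necessary outside the cases listed in Theorem \ref{T:Sharp}. The completely positive certificate on symmetric matrices has been obtained only for Lyapunov regular $A$, and the matrix valued and multivariable problems of \cite{HMVW26} have not been considered.

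\end{document}
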